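# The Optimal Convergence Rate of Safe Asynchronous Algorithms in Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous distributed model predictive control (DMPC), the sampling deadline finds the subsystems at different iterations. We call an algorithm *safe* if the plans held at that moment satisfy the global constraint, whatever the delays and stopping times. We determine the best convergence rate of safe algorithms exactly, for every convex instance with a unique optimum and a strictly feasible start, on every strongly connected digraph. It is a number $\delta_\star<1$ defined by local normal cones and link delays. The lower bound allows unlimited messages, computation and knowledge of the problem. For polyhedral constraints, the optimum can be reached safely in finite time if and only if $\delta_\star=0$. We also give a push-sum governor, with no waiting and no tuning parameter, that makes any $R$-linearly convergent solver safe while keeping $R$-linear convergence. The resulting controller is recursively feasible and stabilizing under arbitrary delays, losses and uncoordinated termination.

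**Index Terms.** Distributed model predictive control, asynchronous algorithms, global constraints, optimal convergence rate, push-sum.

## I. Introduction

In DMPC, subsystems that share a resource negotiate their input sequences over a network and must act when the sampling period ends. If the negotiation is asynchronous, they act on different iterates, with messages still in transit. The global constraint has to hold for this mixture of iterates.

Sequential and parallel schemes [2], [3] preserve feasibility but need not reach the optimum. Dual schemes [4] approach the optimum, and obtain feasibility from constraint tightening and a jointly evaluated stopping test. Wang, Ren and Zheng [1] set the goal of removing all such coordination, on digraphs and at a linear rate. Linearly convergent asynchronous solvers exist [5], as do stability results for asynchronous DMPC with bounded delays [6]. The remaining difficulty is feasibility at uncoordinated termination, which the local test of [1] does not ensure (Remark 1).

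Anytime-feasible methods [7]–[10] guarantee feasibility of iterates with the *same* index, on undirected networks. The method of [7] converges to a neighborhood of the optimum, those of [8], [9] need local rank conditions, and [10] needs symmetric delays.

In distributed computing, unreliable links are known to prevent simultaneous action [11], [12], and tight rates are known for approximate agreement [13]. For centrally controlled traffic migration, a spare capacity fraction $s$ permits migration in $\lceil 1/s\rceil-1$ steps [14], and the existence of a finite migration can be decided [15]. To our knowledge, the rate at which a constrained optimum can be approached safely has not been determined.

This paper makes two contributions.

(1) We determine that rate, instance by instance and over all algorithms (Theorem 1). The obstruction persists when every subsystem already knows the optimum. It can be arbitrarily severe for two scalar subsystems with prediction horizon two.

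(2) We reach the goal of [1] with a push-sum governor that is safe under every schedule and converges $R$-linearly under bounded asynchrony (Theorem 2). It needs no rank condition and no stopping test. Closed-loop feasibility and stability hold for any number of iterations (Theorem 3).

Section II sets up the problem and Section III gives the algorithms. Sections IV and V state the convergence and closed-loop results, Section VI solves an example, and Section VII concludes. Proofs are in the appendices.

**Notation.** The symbols $\preceq$, $\prec$ and $|\cdot|$ act entrywise on vectors. The norm $\|\cdot\|$ is Euclidean, $\|x\|_P^2=x^\top Px$, $\mathbf 1$ is the all-ones vector, and $0\in\mathbb N$.

## II. Problem Formulation

### A. System and Constraints

There are $M\ge2$ subsystems $x^i(t+1)=A^ix^i(t)+B^iu^i(t)$, subject to
$$x^i(t)\in\mathcal X^i,\qquad u^i(t)\in\mathcal U^i,\qquad \sum_i\big(\mathcal C^ix^i(t)+\mathcal D^iu^i(t)\big)\preceq\mathbf 1. \tag{1}$$
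The sets $\mathcal X^i,\mathcal U^i$ are polytopic neighborhoods of the origin. Fix a horizon $N$, weights $Q^i,R^i>0$, a tightening $\epsilon\in(0,1/(N+1))$, and shares $\omega^i\ge0$ that sum to one.

**Assumption 1.** There are $P^i>0$, a gain $K^i$ and a polytopic neighborhood $\mathcal X_f^i\subseteq\mathcal X^i$ of the origin such that, with $A_K^i=A^i+B^iK^i$,
$$(A_K^i)^\top P^iA_K^i+Q^i+(K^i)^\top R^iK^i\le P^i.$$
Every $x\in\mathcal X_f^i$ satisfies $A_K^ix\in\mathcal X_f^i$, $K^ix\in\mathcal U^i$ and $(\mathcal C^i+\mathcal D^iK^i)x\preceq\omega^i(1-(N+1)\epsilon)\mathbf 1$.

The terminal ingredients of [1] correspond to $\omega^i=1/M$.

### B. Network and Schedules

**Assumption 2.** The communication digraph is strongly connected.

At time $0$ the subsystems are initialized and may send messages. Afterwards a subsystem acts only when *activated*. It then reads the messages that have arrived, computes, and sends. A *schedule* specifies the activation and arrival times, which are arbitrary. A subsystem may stop at any moment, and a lost message counts as staying in transit forever.

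To measure speed, give each link $j\to i$ a nominal delay $\tau_{ij}\in\{1,2,\dots\}$. Let $d_{ij}$ be the shortest-path delay from $j$ to $i$, and let $\Delta=\max d_{ij}$. A schedule is *timely* if each message on $j\to i$ is read within time $\tau_{ij}$. In the *nominal* schedule, all subsystems are activated at times $1,2,\dots$ and each message takes exactly $\tau_{ij}$.

### C. Optimization Problem

A *plan* of subsystem $i$ is an input sequence $\mathbf u^i=(u_0^i,\dots,u_{N-1}^i)$, with predicted states $x_\ell^i$ and cost
$$J^i(\mathbf u^i)=\sum_{\ell<N}\big(\|x_\ell^i\|_{Q^i}^2+\|u_\ell^i\|_{R^i}^2\big)+\|x_N^i\|_{P^i}^2 .$$
Let $\mathbb U^i$ be the set of plans that obey the local constraints and $x_N^i\in\mathcal X_f^i$. For $\ell=0,\dots,N-1$, let $g^i(\mathbf u^i)$ have blocks $\mathcal C^ix_\ell^i+\mathcal D^iu_\ell^i$, and let $b$ have blocks $(1-(\ell+1)\epsilon)\mathbf 1$. The DMPC problem is
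$$\min_{\mathbf u^i\in\mathbb U^i}\ \sum_iJ^i(\mathbf u^i)\qquad\text{s.t.}\qquad S(\mathbf u):=b-\sum_ig^i(\mathbf u^i)\succeq0. \tag{2}$$
We call $S(\mathbf u)\in\mathbb R^m$ the *slack*. A joint plan is *strictly feasible* if its slack is positive. Sections III and IV use only the following properties of (2).

**Assumption 3.** Each $\mathbb U^i$ is compact and convex. Each row $g_r^i$ is convex and $L^i$-Lipschitz on $\mathbb U^i$, with $L^i>0$. Problem (2) has a unique solution $\mathbf u_\star$. The initial plan $\bar{\mathbf u}$ has slack $\bar s:=S(\bar{\mathbf u})\succ0$.

Put $L=\max_iL^i$ and $e(\mathbf u)=\sum_i\|\mathbf u^i-\mathbf u_\star^i\|$. Let $\mathcal I=\{r:S_r(\mathbf u_\star)=0\}$ be the set of active rows. The problem is *polyhedral* if the $\mathbb U^i$ are polytopes and the active rows are affine. The DMPC problem is polyhedral.

In an algorithm, subsystem $i$ always holds a plan in $\mathbb U^i$. It starts with $\bar{\mathbf u}^i$ and can change the plan only when activated. The algorithm is **safe** if, under every schedule, the plans held at the deadline have nonnegative slack.

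**Remark 1.** The termination test of [1] is not safe. With the stated initialization $z_0^i=d_0^i=0$, a lockstep run of that algorithm has $z_1^i=0$. Hence $\lambda_1^i=\lambda_2^i=0$ and $\mathbf u_1^i=\mathbf u_2^i$. Both tests of [1, Proposition 1] therefore pass by the second iteration, even if the uncoupled minimizers violate the global constraint. We use no result of [1].

### D. Blocking Prices

Define the closed convex cone
$$\Lambda^i=\Big\{\lambda\succeq0:\ \lambda_r=0\text{ for }r\notin\mathcal I,\quad \mathbf u_\star^i\in\arg\min_{\mathbb U^i}\lambda^\top g^i\Big\}.$$
It consists of the prices at which subsystem $i$ cannot lower the value of its consumption, even if it ignores its cost $J^i$.

For $\delta\in(0,1]$, a family $(\lambda^1,\dots,\lambda^M)\ne0$ with $\lambda^i\in\Lambda^i$ is *$\delta$-blocking* if
$$\lambda^i\succeq\delta^{\tau_{ij}}\lambda^j\qquad\text{for every link }j\to i. \tag{3}$$
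Set
$$\delta_\star=\sup\{\delta:\text{ a }\delta\text{-blocking family exists}\},\qquad\sup\emptyset=0. \tag{4}$$
A positive supremum is attained, by normalization and compactness.

We have $\delta_\star<1$. Indeed, at $\delta=1$ all the $\lambda^i$ equal one vector $\lambda\ne0$, which gives the contradiction
$$0\le\lambda^\top\sum_i\big(g^i(\bar{\mathbf u}^i)-g^i(\mathbf u_\star^i)\big)=-\lambda^\top\bar s<0.$$
For polyhedral problems, testing a given $\delta$ is a linear program, so $\delta_\star$ can be found by bisection.

## III. Safe Asynchronous Algorithms

### A. Design of the Push-Sum Governor

Let any solver run in the background and supply subsystem $i$ with a reference $\hat{\mathbf u}^i\in\mathbb U^i$. The references need not satisfy the global constraint. The governor moves the plan toward the reference and pays for each move with slack *tokens* $s^i\in\mathbb R^m$.

**Algorithm 1 (push-sum governor).** Start with $\mathbf u^i=\bar{\mathbf u}^i$, clock $c^i=0$ and level $n^i=2$. The initial tokens, held or in transit, are nonnegative and sum to $\bar s$. At each activation, subsystem $i$ does the following.

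1. Read all new messages $(\tilde s,\tilde c,\tilde n)$. Add every $\tilde s$ to $s^i$. Set $n^i\leftarrow\max\{n^i,\text{all }\tilde n\}$ and $c^+=\max\{c^i,\text{all }\tilde c\}+2^{-n^i}$.
2. Form the candidate $\mathbf v=\hat{\mathbf u}^i+\exp(c^i-c^+)(\mathbf u^i-\hat{\mathbf u}^i)$. Then set $c^i\leftarrow c^+$.
3. If $L^i\|\mathbf v-\mathbf u^i\|\le\min_rs_r^i/n^i$, *accept*: set $s^i\leftarrow s^i+g^i(\mathbf u^i)-g^i(\mathbf v)$ and $\mathbf u^i\leftarrow\mathbf v$. Otherwise *refuse*: set $n^i\leftarrow n^i+1$.
4. Split $s^i$ equally among itself and its out-neighbors. Send each out-neighbor its share, together with $c^i$ and $n^i$.

Each message has $m+2$ entries. Given its initial tokens, a subsystem needs only its own data and its out-degree.

**Remark 2.** Locally held slack is the escrow idea from databases [16], and step 4 is push-sum [17]. The clock follows the adaptive step-size of [18], also used in [1]. Safe tracking of a nominal iterate appears in [9] for synchronous networks. Here the refusal rule lets the network find a sustainable speed without knowing the delays.

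### B. Reformulation by Admissible Paths

A *cut* is a vector $(k_1,\dots,k_M)\in\mathbb N^M$ with $k_i\le k_j+\tau_{ij}$ for every link $j\to i$. Its entries differ by at most $\Delta$. A finite or infinite path of joint plans $\mathbf u(0),\mathbf u(1),\dots$ is *admissible* if
$$\sum_ig^i(\mathbf u^i(k_i))\preceq b\qquad\text{for every cut in its index range.}$$

**Algorithm 2 (paced execution).** The subsystems flood the problem and network data. From these, each computes the same admissible path starting at $\bar{\mathbf u}$. A finite path is continued by repeating its last plan. Subsystem $i$ holds $\mathbf u^i(k_i)$, where $k_i=0$ until it has all the data. From then on, at each activation it sets and sends
$$k_i=\min_{j\to i}(\tilde k_j+\tau_{ij}).$$
Here $\tilde k_j$ is the largest counter read from $j$, or $0$ if there is none.

**Lemma 1.** Let Assumptions 2 and 3 hold.

(1) Let $\mathbf u(0),\dots,\mathbf u(T)$ be the plans of any algorithm with deadline $T$ under the nominal schedule. For each cut with entries at most $T$, there is a schedule, depending only on the cut, that leaves the plans $\mathbf u^i(k_i)$ at the deadline. In particular, a safe algorithm traces an admissible path.

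(2) Algorithm 2 is safe for every deadline. Under a timely schedule, $k_i\ge T-\Delta$ at each integer time $T$.

(3) Form a network with nodes $(i,k)$, $0\le k\le T$, and arcs $(i,k-1)\to(i,k)$ and $(j,k-\tau_{ij})\to(i,k)$ for links $j\to i$. Merge the nodes $(i,0)$ into one node with supply $\bar s$. Give each other node the supply $g^i(\mathbf u^i(k-1))-g^i(\mathbf u^i(k))$. A path from $\bar{\mathbf u}$ is admissible if and only if some nonnegative vector flow has net outflow at most the supply at every node.

*Proof:* Given in Appendix I.

Thus the nominal run of every safe algorithm can be financed by passing tokens. For convex costs, the least cost at the end of an admissible path of length $T$ is the value of a convex program of size linear in $T$. No safe algorithm beats this value by time $T$ under the nominal schedule, and Algorithm 2 can attain it by time $T+\Delta$.

## IV. Convergence Analysis

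### A. The Optimal Rate

Let $e(T)$ denote the error $e(\cdot)$ of the plans held at time $T$.

**Theorem 1.** Let Assumptions 2 and 3 hold.

(1) Consider any algorithm, possibly randomized, with an integer deadline $T\ge1$. Suppose that, under every fixed schedule, the expected violation of each row at the deadline is at most $\nu\ge0$. Then, under the nominal schedule,
$$L\,\mathbb E\,e(T)+\nu\ \ge\ \frac{\min_r\bar s_r}{m}\,\delta_\star^{\,T+\Delta}. \tag{5}$$
For a safe algorithm, this holds with $\nu=0$.

(2) There is an admissible path for which Algorithm 2 satisfies
$$\limsup_{T\to\infty}e(T)^{1/T}\le\delta_\star$$
under every timely schedule. Hence $\delta_\star$ is the optimal convergence factor of safe algorithms.

(3) For a polyhedral problem, some safe algorithm reaches $\mathbf u_\star$ by a finite deadline under all timely schedules if and only if $\delta_\star=0$.

*Proof:* Given in Appendix II.

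**Remark 3.** Bound (5) holds even if every subsystem knows the instance, the network and the deadline. It concerns safety that does not rely on timing. Subsystems that trust a common clock and known timing bounds can simply switch together.

The proof suspends subsystems, but message losses alone give the same bound if a subsystem that hears nothing keeps $\bar{\mathbf u}^i$. In that case, define $\mathbf u^i(k)$ in Lemma 1(1) as its final plan when nothing reaches it after time $k$.

**Corollary 1.** Let Assumptions 2 and 3 hold.

(1) Suppose $\bar s\succeq\sigma\sum_i|g^i(\bar{\mathbf u}^i)-g^i(\mathbf u_\star^i)|$ with $\sigma\in(0,1)$, and put
$$\delta_\sigma=\Big(\frac{1-\sigma}{1+\sigma}\Big)^{1/\Delta}.$$
Then the path $\mathbf u_\star+\delta_\sigma^k(\bar{\mathbf u}-\mathbf u_\star)$ is admissible, and $\delta_\star\le\delta_\sigma$.

(2) If only $g^1$ and $g^2$ are nonconstant, then $\delta_\star=\exp(-H/(d_{12}+d_{21}))$. Here $H$ is the Hilbert projective distance between $\Lambda^1$ and $\Lambda^2$:
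$$H=\inf\ \ln\Big(\max_r\frac{\lambda_r^1}{\lambda_r^2}\cdot\max_r\frac{\lambda_r^2}{\lambda_r^1}\Big).$$
The infimum is over nonzero $\lambda^1\in\Lambda^1$ and $\lambda^2\in\Lambda^2$ with equal support, over which $r$ ranges. If there is no such pair, $H=\infty$.

*Proof:* Given in Appendix III.

### B. Convergence of the Governor

Number all activations $k=1,2,\dots$ in order of occurrence.

**Assumption 4.** There is an integer $\eta$ such that every subsystem is activated in any $\eta$ consecutive activations. Every message in transit after activation $k\ge0$ is read by activation $k+\eta$.

**Theorem 2.** Let Assumptions 2 and 3 hold.

(1) Algorithm 1 has $S(\mathbf u)\succeq0$ at every instant, for all schedules and all references. This part needs only $\bar s\succeq0$.

(2) Suppose also that Assumption 4 holds, and that the reference used at activation $k$ is within $C_0q^k$ of $\mathbf u_\star^i$, where $q\in(0,1)$. Then only finitely many steps are refused, and the plans converge $R$-linearly to $\mathbf u_\star$.

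*Proof:* Given in Appendix IV.

**Remark 4.** The governor knows none of $\eta$, $C_0$ and $q$. Suitable references can be generated without sharing models. By [5, Theorem 1], ASY-DSCA with a small step-size converges $R$-linearly to a solution of a smooth convex problem satisfying the Luo–Tseng error bound, under bounded asynchrony on a strongly connected digraph. The dual of the DMPC problem has a piecewise affine gradient, so it satisfies that bound [19]. The local Lagrangian minimizers are Lipschitz in the multiplier and can serve as references.

## V. The Iterative DMPC Approach

Cost decrease must also survive a mixture of iterates. We therefore append one more row to (2):
$$\sum_i\Big(J^i(\mathbf u^i)-J^i(\bar{\mathbf u}^i)-\tfrac12\|x^i(t)\|_{Q^i}^2\Big)\le0. \tag{6}$$
This treats the decrease condition of suboptimal MPC [20] as a shared resource.

**Algorithm 3 (DMPC).** In sampling period $t$, subsystem $i$ does the following.

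1. Create $\frac12\|x^i(t)\|_{Q^i}^2$ tokens of row (6). Run Algorithm 1 from $\bar{\mathbf u}^i$, stopping at the deadline or at any earlier moment.
2. Apply $u_0^i$. Take $(u_1^i,\dots,u_{N-1}^i,K^ix_N^i)$ as the next $\bar{\mathbf u}^i$.
3. Shift its tokens: discard row (6) and the first block, and move the other blocks forward.
4. Add $\omega^i\epsilon\mathbf 1$ to each shifted block. Append the block $\omega^i(1-N\epsilon)\mathbf 1-(\mathcal C^i+\mathcal D^iK^i)x_N^i$.

Messages carry the index of their period. The tokens of a late message are shifted once per elapsed period and padded with zeros. Its clock and level are ignored.

**Theorem 3.** Let Assumptions 1 and 2 hold. Suppose that the plan at $t=0$ is feasible for (2) and that its slack is divided into nonnegative tokens. Let $\bar J(t)=\sum_iJ^i(\bar{\mathbf u}^i)$ in period $t$. Under every schedule, the following statements hold.

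(1) Problem (2) is feasible and the constraints (1) are satisfied for all $t$.

(2) The closed loop satisfies
$$\sum_{t\ge0}\sum_i\Big(\tfrac12\|x^i(t)\|_{Q^i}^2+\|u^i(t)\|_{R^i}^2\Big)\le\bar J(0),$$
so $x(t)\to0$. If the initial plans are generated by the gains $K^i$ whenever all $x^i(0)\in\mathcal X_f^i$, the origin is asymptotically stable.

(3) In each period $t\ge1$ with $x(t)\ne0$, the problem with row (6) satisfies Assumption 3, and the tokens sum to its initial slack. Row (6) changes neither $\mathbf u_\star$ nor $\delta_\star$. Thus Theorems 1 and 2 apply in that period.

*Proof:* Given in Appendix V.

## VI. An Example

Take two scalar subsystems with $A^1=1$, $A^2=a\in[0.8,1)$, $B^i=\mathcal D^i=1$ and $\mathcal C^i=0$. They model two tanks on one supply line, the second of which leaks. Any other subsystems are at rest, consume nothing, and relay messages.

For $i=1,2$, take
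$$\mathcal X^i=[-5,5],\quad\mathcal U^i=[-2,2],\quad\mathcal X_f^i=[-0.5,0.5],\quad\omega^i=\tfrac12,$$
$$R^i=P^i=2,\quad Q^i=2-(A^i)^2,\quad K^i=-A^i/2.$$
Let $N=2$ and $\epsilon=0.1$. Then Assumption 1 holds, $P^i$ solves the Riccati equation, and $b=(0.9,0.8)$.

At $x^1=-1.4$ and $x^2=-1.3/a^2$, the optimum is
$$\mathbf u_\star^1=(0.9,0),\qquad\mathbf u_\star^2=(0,0.8).$$
To verify this, note that the cost gradients there are $(0.6,-2)$ and $(0.6a-5.2/a,\ 1.2)$. The active constraints are the two global rows and the two bounds $x_2^i\ge-0.5$. With $\zeta=(2.6+0.6a+5.2/a)/(1-a)$, their KKT multipliers are $\zeta-2.6$, $\zeta$, $\zeta-2$ and $\zeta+1.2$. All four are positive.

The plans $\bar{\mathbf u}^1=(0.9+\sqrt a,-\sqrt a)$ and $\bar{\mathbf u}^2=(-1,0.8+a)$ have slack $(1-\sqrt a,\sqrt a-a)\succ0$. The cone $\Lambda^i$ is the ray through $(A^i,1)$. Corollary 1(2) gives
$$\delta_\star=a^{1/(d_{12}+d_{21})}.$$
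For $a=0.99$, each further decimal digit of accuracy asymptotically costs about 229 round trips. Without the safety requirement, flooding finds the exact optimum in time $\Delta$.

The lower bound also applies to the cost and to the input actually applied. For a feasible plan, the slacks of the four active constraints determine the plans linearly, and they sum to $-(1-a)u_0^2$. Since the multipliers are positive, both the cost gap and the error in $u_0^2$ are at least a constant times the plan error of the two tanks. Positive multipliers also show that the rate is unchanged by small perturbations of their states and weights.

Finally, the example has $\sigma=(1-\sqrt a)/(1+\sqrt a)$, so $\delta_\sigma=a^{1/(2\Delta)}$. Place the tanks so that $d_{12}=\Delta$. Then $\delta_\star\ge\delta_\sigma^2$ on every digraph, and $\delta_\star=\delta_\sigma$ on every undirected graph with symmetric delays. Corollary 1(1) is therefore sharp.

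## VII. Conclusion

When a global constraint must hold regardless of timing, the best convergence factor is the blocking factor $\delta_\star$ in (4). Linear convergence, hard constraint satisfaction and stability can be achieved together, with no coordinated termination.

The algorithm that attains $\delta_\star$ shares the problem data. The governor does not, and we have not shown that its factor is optimal. Attaining $\delta_\star$ with private models remains open.

## Appendix I: Proof of Lemma 1

(1) Follow the nominal schedule, but suspend subsystem $i$ after time $k_i$. Each message that it reads from $j$ was sent by time $k_i-\tau_{ij}\le k_j$, so no such message is missing. By induction on time, subsystem $i$ has its nominal history through time $k_i$. This holds for each value of the random seeds.

(2) Counters never decrease and $\tilde k_j\le k_j$, so the counters always form a cut. Truncating a cut at the end of a finite path gives a cut. This proves safety.

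Under a timely schedule, all data arrive by time $\Delta$. We show by induction on $k\ge1$ that $k_i\ge k$ by time $\Delta+k$. If $k\le\tau_{ij}$, no counter from $j$ is needed. Otherwise $j$ has sent a counter of at least $k-\tau_{ij}$ by time $\Delta+k-\tau_{ij}$, and $i$ reads it by time $\Delta+k$.

(3) Treat each row separately. By Gale's theorem [21], such a flow exists in an uncapacitated network if and only if every node set with no entering arc has nonnegative total supply. The nonempty sets of this kind are exactly $\{(i,k):k\le k_i\}$ for cuts $(k_i)$. Their supply telescopes to $b-\sum_ig^i(\mathbf u^i(k_i))$. This use of flows to test sums over cuts is due to Chase and Garg [22]. ∎

## Appendix II: Proof of Theorem 1

The duality between geometric paths and prices used below is in the spirit of von Neumann's growth model [23].

***Part I. The lower bound.***

Assume $\delta:=\delta_\star>0$, since otherwise (5) is trivial. Take a $\delta$-blocking family whose largest entry is $1$. By (3) and strong connectivity, all the $\lambda^i$ have the same support $\mathcal R\subseteq\mathcal I$. Moreover, some row has $\min_i\lambda_r^i\ge\delta^\Delta$.

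For the nominal run, put $a^i(k)=\mathbb E\,g^i(\mathbf u^i(k))-g^i(\mathbf u_\star^i)$. The definition of $\Lambda^i$ and Lemma 1(1) give
$$(\lambda^i)^\top a^i(k)\ge0,\qquad\sum_ia_r^i(0)=-\bar s_r,\qquad\sum_ia_r^i(k_i)\le\nu \tag{7}$$
for all $r\in\mathcal R$ and all cuts with entries at most $T$.

For $r\in\mathcal R$ and $\theta\in(0,\delta^{-T}]$, define
$$k_i(r,\theta)=\min\Big\{T,\ \min\{k\in\mathbb N:\lambda_r^i\delta^{-k}\ge\theta\}\Big\}.$$
This is a cut, because (3) gives $\lambda_r^i\delta^{-k-\tau_{ij}}\ge\lambda_r^j\delta^{-k}$. It is the zero cut when $\theta\le\min_i\lambda_r^i$.

Put $\pi_0=1$ and $\pi_k=\delta^{-k}-\delta^{-k+1}>0$ for $k\ge1$. For $k<T$, the set of $\theta$ with $k_i(r,\theta)=k$ has length $\pi_k\lambda_r^i$. For $k=T$, it has some length $\gamma_r^i\le\delta^{-T}$.

Integrate $\sum_ia_r^i(k_i(r,\theta))$ over $\theta$ and sum over $r\in\mathcal R$. By (7),
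$$\sum_i\sum_{k<T}\pi_k(\lambda^i)^\top a^i(k)+\sum_i\sum_{r\in\mathcal R}\gamma_r^ia_r^i(T)\ \le\ m\nu\delta^{-T}-\sum_{r\in\mathcal R}\bar s_r\min_i\lambda_r^i .$$
The first term on the left is nonnegative. The second is at least $-m\delta^{-T}L\,\mathbb E\,e(T)$. The sum on the right is at least $\delta^\Delta\min_r\bar s_r$. Rearranging gives (5).

***Part II. Attaining the rate.***

**Lemma 2.**

(1) The map $\mathbf u\mapsto\mathbf u_\star+\theta(\mathbf u-\mathbf u_\star)$, with $\theta\in[0,1]$, preserves admissibility.

(2) If one admissible path ends where another begins, joining them with a pause of $\Delta$ steps gives an admissible path.

(3) Any two strictly feasible plans are joined by a finite admissible path.

*Proof.* Claim (1) follows from convexity and the feasibility of $\mathbf u_\star$.

For (2), let the first path end at index $T$. A cut has either all entries at most $T+\Delta$ or all entries at least $T$. In the first case, it selects the plans of the cut $(\min\{k_i,T\})_i$ of the first path. In the second case, it selects those of the cut $(\max\{k_i-T-\Delta,0\})_i$ of the second path.

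For (3), divide the segment between the plans into $T$ equal steps. By concavity, the slack has a positive lower bound on the segment. Each cut selects a joint plan within $O(\Delta/T)$ of the segment, so a large $T$ suffices. ∎

If $\mathcal I=\emptyset$, Lemma 2(3) reaches $\mathbf u_\star$ in finite time. Assume from now on that $\mathcal I\ne\emptyset$.

**Lemma 3.** For each $\delta\in(\delta_\star,1)$, there is a strictly feasible $\mathbf w$ such that the ray $\mathbf u_\star+\delta^k(\mathbf w-\mathbf u_\star)$, $k\in\mathbb N$, is admissible.

*Proof.* Let $\Pi$ be the set of nonnegative families $(\lambda^i)$ that are supported on $\mathcal I$, satisfy (3), and have entries summing to one. It is nonempty, compact and convex. For $\mathbf z\in\prod_i\mathbb U^i$, put
$$\phi(\mathbf z,\lambda)=\sum_i(\lambda^i)^\top\big(g^i(\mathbf z^i)-g^i(\mathbf u_\star^i)\big).$$
Fix $\lambda\in\Pi$. The minimum of each summand over $\mathbf z^i$ is at most zero. These minima cannot all be zero, since $\lambda$ would then be $\delta$-blocking. Hence $\min_{\mathbf z}\phi(\mathbf z,\lambda)<0$ throughout $\Pi$, and by compactness $\max_\lambda\min_{\mathbf z}\phi<0$.

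For a continuous convex–concave function on compact convex sets, minimum and maximum commute [24]. So there is a single $\mathbf z$ with $\phi(\mathbf z,\lambda)<0$ for all $\lambda\in\Pi$.

Given a cut and a row $r\in\mathcal I$, take $\lambda_r^i=\delta^{k_i}$ and all other entries zero. This family satisfies (3), so after normalization it lies in $\Pi$. Therefore
$$\sum_i\delta^{k_i}\big(g_r^i(\mathbf z^i)-g_r^i(\mathbf u_\star^i)\big)<0.$$
Set $\mathbf w=\mathbf u_\star+\theta(\mathbf z-\mathbf u_\star)$ with $\theta\in(0,1]$. By convexity, the active rows hold strictly at every cut of the ray. For small $\theta$, so do the other rows. The zero cut shows that $\mathbf w$ is strictly feasible. ∎

Choose $\delta_n\in(\delta_\star,1)$ decreasing to $\delta_\star$, with points $\mathbf w_n$ from Lemma 3, and put $\mathbf w_0=\bar{\mathbf u}$. Lemma 2(3) gives a transfer from $\mathbf w_n$ to $\mathbf w_{n+1}$. Let $T_n$ be its length, including a pause of $\Delta$ steps at each end.

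The path first transfers to $\mathbf w_1$. Stage $n\ge1$ starts at $\mathbf u_\star+\theta_n(\mathbf w_n-\mathbf u_\star)$, where $\theta_1=1$. It follows ray $n$, scaled by $\theta_n$, for $T_n'=n(T_0+\dots+T_n)$ steps. It then follows transfer $n$, scaled by $\theta_{n+1}=\theta_n\delta_n^{T_n'}$. This path is admissible by Lemma 2.

At an index $k$ in stage $n\ge2$, at most $k/(n-1)$ steps have been spent on transfers. The error is at most a constant times the product of the ratios of all ray steps taken so far. These ratios tend to $\delta_\star$, so $\limsup_ke(\mathbf u(k))^{1/k}\le\delta_\star$. Lemma 1(2) now gives claim (2).

***Part III. Finite-time convergence.***

Necessity of $\delta_\star=0$ follows from (5). For sufficiency we create slack one row at a time, as is done for flows in [15].

Call a feasible plan $\mathbf u$ *near* if every local or global inequality that is strict at $\mathbf u_\star$ is strict at $\mathbf u$. Suppose a near plan has a nonempty set $\mathcal R\subseteq\mathcal I$ of tight rows. For each $i$, consider the linear program
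$$\min_{\mathbf v\in\mathbb U^i}\ \sum_{r\in\mathcal R}g_r^i(\mathbf v)\qquad\text{s.t.}\qquad g_r^i(\mathbf v)\le g_r^i(\mathbf u^i),\quad r\in\mathcal R .$$

Suppose $\mathbf u^i$ solves it for every $i$. By linear programming duality, $\mathbf u^i$ minimizes $(\lambda^i)^\top g^i$ over $\mathbb U^i$ for some $\lambda^i$ with entries at least one on $\mathcal R$ and zero elsewhere. Every local inequality active at $\mathbf u^i$ is active at $\mathbf u_\star^i$. Thus $\mathbf u_\star^i$ minimizes the same affine function, and $\lambda^i\in\Lambda^i$. Since the supports agree, (3) holds for small $\delta>0$. This contradicts $\delta_\star=0$.

Hence some subsystem can lower a row of $\mathcal R$ without raising any row of $\mathcal R$. A short move in that direction gives a near plan with fewer tight rows. Starting from $\mathbf u_\star$, at most $m$ such moves reach a strictly feasible plan $\mathbf w$.

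A one-step path between feasible plans that differ in only one subsystem is admissible. Transfer from $\bar{\mathbf u}$ to $\mathbf w$, and then undo the moves in reverse order, with pauses. Lemmas 2 and 1(2) complete the proof. ∎

## Appendix III: Proof of Corollary 1

(1) Write $\delta=\delta_\sigma$ and fix a row $r$. Let $a_+$ and $a_-$ be the sums over $i$ of the positive and negative parts of $g_r^i(\bar{\mathbf u}^i)-g_r^i(\mathbf u_\star^i)$. Since $\bar s_r\ge\sigma(a_++a_-)$,
$$S_r(\mathbf u_\star)=\bar s_r+a_+-a_-\ge(1+\sigma)(a_+-\delta^\Delta a_-).$$
Consider a cut with smallest entry $k$. By convexity, its consumption exceeds that of $\mathbf u_\star$ by at most $\delta^k(a_+-\delta^\Delta a_-)$. This is at most $S_r(\mathbf u_\star)$, by the display and $S_r(\mathbf u_\star)\ge0$. So the path is admissible. Lemma 1(2) and (5) then give $\delta_\star\le\delta$.

(2) Condition (3) implies $\lambda^1\succeq\delta^{d_{12}}\lambda^2$ and $\lambda^2\succeq\delta^{d_{21}}\lambda^1$. Conversely, a nonzero pair in $\Lambda^1\times\Lambda^2$ with these properties extends to a blocking family by the entrywise maximum
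$$\lambda^i=\max\{\delta^{d_{i1}}\lambda^1,\ \delta^{d_{i2}}\lambda^2\}.$$
A pair with equal support can be rescaled to satisfy both inequalities exactly when the product of the two maxima in the definition of $H$ is at most $\delta^{-(d_{12}+d_{21})}$. ∎

## Appendix IV: Proof of Theorem 2

***Part I. Safety.***

An accepted step changes $s_r^i$ by at most $s_r^i/n^i\le s_r^i/2$, so tokens stay nonnegative. It changes $S(\mathbf u)$ by the same vector as $s^i$. Reading and splitting conserve tokens. Thus $S(\mathbf u)$ always equals the sum of all tokens held or in transit, and is nonnegative. Plans stay in $\mathbb U^i$ by convexity.

***Part II. Finitely many refusals imply linear convergence.***

With finitely many refusals, the levels are bounded by some $\bar n$. After the last refusal, each activation of $i$ replaces $\mathbf u^i-\mathbf u_\star^i$ by
$$\theta(\mathbf u^i-\mathbf u_\star^i)+(1-\theta)(\hat{\mathbf u}^i-\mathbf u_\star^i),\qquad0<\theta\le\exp(-2^{-\bar n}).$$
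The second term is $O(q^k)$, and $i$ is activated in every $\eta$ consecutive activations. Hence the error decays $R$-linearly.

***Part III. There are finitely many refusals.***

Suppose not. In this part, the argument $k$ denotes values after activation $k$. Define
$$n(k)=\max_in^i(k),\qquad c(k)=\max_ic^i(k),\qquad\beta(k)=2^{-n(k)},$$
$$\mu(k)=\min_rS_r(\mathbf u(k)),\qquad E(k)=e(\mathbf u(k))+q^k,\qquad\kappa(k)=\frac{\beta(k)E(k)}{\mu(k)}.$$
Then $n(k)\to\infty$. The ratio $\kappa$ compares the length of a step with the available slack. Below, $k$ is large and $C$ denotes positive constants independent of the indices.

*Step 1: Levels and clocks nearly agree.* Put $h=M\eta$. Information held or in transit reaches every subsystem within $h$ activations. Since $n(k)$ rises by at most one per activation,
$$n^i(k)\ge n(k-h)\ge n(k)-h.$$
Consequently $c(k)-c(k-1)\le C\beta(k)$. Together with $c^i(k)\ge c(k-h)$, this gives
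$$0\le c(k)-c^i(k)\le C\beta(k). \tag{8}$$
At activation $k$, the clock advance $c^+-c^i$ therefore lies in $[\beta(k),C\beta(k)]$.

Each refusal raises $\sum_in^i$. So the number $F$ of refusals in $(k_0,k]$ satisfies
$$F\le M\big(n(k)-n(k_0)+h\big). \tag{9}$$

*Step 2: A refusal forces $\kappa$ to be large.* An activation of $i$ multiplies each $S_r$ by a factor in $[1-1/n^i,1+1/n^i]\subseteq[1/2,3/2]$. These factors tend to one, so
$$\mu(k)>0,\qquad\ln\mu(k)=o(k). \tag{10}$$

An activated subsystem keeps, and sends to each out-neighbor, at least a fraction $1/(2M)$ of the tokens it has after reading. Follow each parcel of tokens present after activation $k-h$ along a route to $i$, and then follow the share that stays at $i$. At most $h$ activations are involved. Summing over parcels gives
$$s^i(k)\succeq(2M)^{-h}S(\mathbf u(k-h))\succeq(3M)^{-h}\mu(k)\mathbf 1 .$$
By Step 1, the candidate step at activation $k+1$ has length at most $C\beta(k)E(k)$. Hence
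$$\text{a refusal at activation }k+1\quad\Longrightarrow\quad\kappa(k)\ge\frac1{Cn(k)}. \tag{11}$$

*Step 3: $\liminf_k\kappa(k)=0$.* Suppose first that every late window of $\eta$ activations contains a refusal. Then $n(k)$ grows at least linearly. Since $E$ is bounded, (10) gives $\kappa(k)\to0$.

Otherwise there are arbitrarily late windows $(k,k+\eta]$ without a refusal. The first activation of $i$ in such a window is accepted, and its step has length at least $\frac12\beta(k)\|\mathbf u^i(k)-\hat{\mathbf u}^i\|$. The acceptance test bounds this length by $C\mu(k)/n(k)$. Summing over $i$ and using the bound on the references gives
$$\kappa(k)\le\frac C{n(k)}+\frac{Cq^k}{\mu(k)} .$$
By (10), this tends to zero along those windows.

*Step 4: $E/\mu$ grows little between refusals.* Let $(k_1,k_2]$ contain no refusal, with $k_1$ large. Then $\beta=\beta(k_1)$ is constant on this interval, and $c(k)-c(k-1)\le\frac12\ln(1/q)$. Put $\theta=\exp(c(k_1)-c(k_2))$, so that $q^{k_2}\le\theta q^{k_1}$.

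An accepted step of $i$ at activation $k$ changes $\exp(c^i)(\mathbf u^i-\mathbf u_\star^i)$ by
$$\big(\exp(c^+)-\exp(c^i)\big)(\hat{\mathbf u}^i-\mathbf u_\star^i).$$
The norm of this change is at most $C\beta\exp(c(k_1))\,q^{k_1}q^{(k-k_1)/2}$. Sum the geometric series, divide by $\exp(c^i(k_2))$, and use (8) at both ends. This yields
$$\sum_i\big\|\mathbf u^i(k_2)-\mathbf u_\star^i-\theta(\mathbf u^i(k_1)-\mathbf u_\star^i)\big\|\le C\theta\beta E(k_1),$$
where $C$ does not depend on the length of the interval. Since $S$ is concave and Lipschitz, and $S(\mathbf u_\star)\succeq0$,
$$E(k_2)\le\theta(1+C\beta)E(k_1),\qquad\mu(k_2)\ge\theta\big(1-C\kappa(k_1)\big)\mu(k_1).$$

So there is $\kappa_0>0$ with the following property. If $k_1$ is large and $\kappa(k_1)\le\kappa_0$, then $E/\mu$ grows by a factor of at most $2^{1/(2M)}$ from $k_1$ to $k_2$. A refusal leaves the plans unchanged and does not increase $E/\mu$.

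*Step 5: Contradiction.* By Step 3, choose a large $k_0$ with $\kappa(k_0)\le2^{-h}\kappa_0$. For $k\ge k_0$, write $j=n(k)-n(k_0)$. We claim that $\kappa(k)\le\kappa_02^{-j/2}$.

Assume the claim at all indices in $[k_0,k)$. The interval $(k_0,k]$ consists of $F$ refusals and at most $F+1$ intervals to which Step 4 applies. By (9),
$$\kappa(k)\le\kappa(k_0)\,2^{-j}\,2^{(F+1)/(2M)}\le\kappa(k_0)\,2^{h-j/2}\le\kappa_02^{-j/2}.$$
This proves the claim by induction. Hence $n(k)\kappa(k)\to0$, and (11) rules out all sufficiently late refusals. This is a contradiction. ∎

## Appendix V: Proof of Theorem 3

Suppose that, in period $t$, the initial plans lie in the sets $\mathbb U^i$ and the tokens are nonnegative and sum to the slack. This holds at $t=0$. For row (6), step 1 of Algorithm 3 ensures it in every period. By Theorem 2(1), the final plans satisfy the constraints of (2) and row (6). Hence (1) holds at time $t$.

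By Assumption 1, the shifted plans satisfy the next local constraints. For $\ell\le N-2$, block $\ell$ of their slack equals block $\ell+1$ of the old slack plus $\epsilon\mathbf 1$. The last block equals
$$\sum_i\Big(\omega^i(1-N\epsilon)\mathbf 1-(\mathcal C^i+\mathcal D^iK^i)x_N^i\Big),$$
and its $i$th summand is at least $\omega^i\epsilon\mathbf 1$. Steps 3 and 4, with the rule for late messages, make exactly these changes to the tokens. This completes the induction and proves claim (1).

The new slack is at least $\epsilon\mathbf 1$ in the rows of (2). When $x(t)\ne0$, row (6) is strict at $\bar{\mathbf u}$. It is then strict at $\mathbf u_\star$, whose total cost is no larger. This proves claim (3).

Let $J(t)$ be the total cost of the final plans in period $t$. Row (6) and Assumption 1 give
$$J(t)\le\bar J(t)+\tfrac12\sum_i\|x^i(t)\|_{Q^i}^2,\qquad\bar J(t+1)\le J(t)-\sum_i\big(\|x^i(t)\|_{Q^i}^2+\|u^i(t)\|_{R^i}^2\big).$$
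Telescoping gives the inequality in claim (2).

If all $x^i(0)\in\mathcal X_f^i$, the plans generated by the gains $K^i$ are feasible and satisfy $\bar J(0)\le\sum_i\|x^i(0)\|_{P^i}^2$. Then $\sup_t\|x(t)\|\le C\|x(0)\|$, with $C$ independent of the schedule. Together with $x(t)\to0$, this is asymptotic stability. ∎
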